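# Sharp Iteration Bounds for a Hybrid Observer on Strongly Connected Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid observer of Wang, Liu and Morse lets $m$ agents estimate the state of a jointly observable system $\dot x=Ax$, $y_i=C_ix$, over a time-varying graph which is always strongly connected. To converge at rate $\lambda$, the agents iterate $q$ times in each interval of length $T$. The published sufficient value of $q$ exceeds $m^{(m-1)^2}\Lambda$, where $\Lambda=(\lambda+\|A\|)T$. We show that, for the same observer and the same hypotheses, $q=O(\lceil\Lambda\rceil/g)$ suffices. Here $g$ is the least eigenvalue of a factorially weighted sum of the agents' observable projections, minimized over orderings of the agents. For every family of unobservable spaces with zero intersection, the worst-case number of iterations needed to halve the error is $\Theta(1/g)$. Among systems with observability margin $\gamma\le 1/4$, and for $\Lambda\ge1$, the worst-case requirement on $q$ is $\Theta((m-1)!\,\Lambda/\gamma)$. If every $r$ agents are jointly observable with a fixed margin, $q$ can be chosen independently of $m$. The implied constants are absolute, but the one in the upper bound is very large. We therefore also give a bound with small constants, which needs only joint strong connectivity.

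## 1 Introduction

In [1], Wang, Liu and Morse construct a distributed observer which converges at any prescribed rate while the communication graph changes with time. Each agent repeatedly averages its neighbors' estimates and projects the average onto the set of states consistent with its own data. The cost of the method is the number $q$ of such iterations per event interval. Theorems 1 and 2 of [1] require

$$q>\big((m-1)^2+1\big)\left\lceil\frac{\Lambda}{\ln(1/\alpha_0)}\right\rceil,\qquad \alpha_0=1-\frac{(m-1)(1-\rho)}{m^{(m-1)^2}},\tag{1}$$

where $\Lambda=(\lambda+\|A\|)T$ and $\rho<1$ is the largest norm among certain products of $(m-1)^2+1$ projections. Any such $q$ exceeds $m^{(m-1)^2}\Lambda$. The authors expect that the estimate is not tight, and they leave open how $\rho$ depends on the agents' unobservable spaces.

This paper determines the worst-case attenuation time of the iteration, up to an absolute constant, for every family of unobservable spaces. The resulting condition on $q$ replaces (1) without any change to the observer or to its hypotheses.

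**Notation.** We write $\|\cdot\|$ for the two-norm and a prime for transposition. For a list of vectors $u=(u_1,\dots,u_m)$, let $|u|=\max_i\|u_i\|$. The least eigenvalue of a symmetric matrix is $\lambda_{\min}$, and $z^+=\max\{z,0\}$.

### 1.1 The Problem

There are $m\ge2$ agents. Agent $i$ senses $y_i=C_ix$, where $\dot x=Ax$ and $x\in\mathbb R^n$. Let $\mathcal V_i$ be the unobservable space of $(C_i,A)$ and $P_i$ the orthogonal projection onto it. We assume joint observability, that is, $\bigcap_i\mathcal V_i=\{0\}$.

At time $t$, agent $i$ can hear a set $\mathcal N_i(t)$ of neighbors, which includes $i$. These sets define a directed graph $\mathbb N(t)$. The graph is strongly connected exactly when every nonempty proper set of agents has a member with a neighbor outside the set.

Given $\lambda>0$, the problem is to find how large $q$ must be for all estimation errors to be $O(e^{-\lambda t})$, whatever strongly connected graphs occur.

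### 1.2 Background

Distributed observers for fixed graphs were developed in [2, 3]. For changing graphs, Mitra, Richards, Bagchi and Sundaram [4] attain any rate in discrete time with one exchange per step. They use a centrally computed decomposition and transmit freshness indices along with the estimates. Koo, Lee and Shim [5] treat a continuously coupled observer when $A$ commutes with the $P_i$. These are different algorithms, and their results give no bound on $q$. In the observer of [1], agents transmit only estimates, use no labels, and need no design information about other agents' sensors beyond the number $q$.

The iteration inside that observer is the linear equation solver of Mou, Liu and Morse [6], whose rate estimate is the source of (1). The best earlier general estimate known to us follows from the work of Nedić and Liu [7] on constrained consensus. They weight the squared errors by an absolute probability sequence. With the standard lower bound $m^{-(m-1)}$ on that sequence, their method gives a time constant of order $m^{m+O(1)}$, multiplied by a regularity factor of the subspaces. We know of no earlier estimate for this iteration with a matching lower bound.

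Several ingredients below are borrowed. The expansion of the iteration along routes is from [6], and identity (6) is a probabilistic form of the comparison identity in [7]. Arguments based on sorted values are standard in consensus theory [8]. Splitting an energy among scales follows Maz'ya's truncation method [9]. The graph in our lower bounds is, up to self-arcs and minor changes, the one which Aksoy, Chung and Peng [10] show to have the most uneven stationary distribution. The main new step is Lemma 4, an escape estimate for switching graphs which loses no power of the number of agents.

### 1.3 Organization

Section 2 recalls the observer and states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Sections 5 and 6 discuss resilience and a numerical example.

## 2 Hybrid Observer

Let $L_i$ have full row rank and kernel $\mathcal V_i$, and put $Q_i=L_i'(L_iL_i')^{-1}$, so that $P_i=I-Q_iL_i$. Agent $i$ runs a local observer whose state $w_i$ satisfies $w_i(t)-L_ix(t)=O(e^{-\bar\lambda t})$ for some $\bar\lambda>\lambda$. Between the event times $0,T,2T,\dots$, its estimate obeys $\dot x_i=Ax_i$.

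During $[(s-1)T,sT)$ the agent sets $z_i(0)=x_i((s-1)T)$ and computes, for $k=1,\dots,q$,

$$\bar z_i=\frac1{|\mathcal N_i(t_{sk})|}\sum_{j\in\mathcal N_i(t_{sk})}z_j(k-1),\qquad z_i(k)=\bar z_i-Q_i\big(L_i\bar z_i-w_i((s-1)T)\big).\tag{2}$$

It then sets $x_i(sT)=e^{AT}z_i(q)$. Here $t_{s1}<\dots<t_{sq}$ are the nominal broadcast times.

In the *synchronous case*, broadcasts occur at the times $t_{sk}$. In the *asynchronous case* of [1], they occur within $\epsilon$ of $t_{sk}$ and inside every agent's $k$th reception interval, and $\mathbb N(t)$ is assumed constant on $[t_{sk}-\epsilon,t_{sk}+\epsilon]$. Both cases give the recursion (2), so everything below applies to both. We say that the observer *attains rate $\lambda$* if $x_i(t)-x(t)=O(e^{-\lambda t})$ for every $i$ and all initial states.

Define the weights

$$\pi_k=\frac1{Z\,(k-1)!},\quad k=1,\dots,m,\qquad Z=\sum_{l=0}^{m-1}\frac1{l!}\in[2,3),$$

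and the number

$$g=\min_\sigma\ \lambda_{\min}\Big(\sum_{k=1}^m\pi_k\,(I-P_{\sigma(k)})\Big),\tag{3}$$

where $\sigma$ ranges over the permutations of the agents. Joint observability gives $0<g\le1$. For $1\le r\le m$, define also

$$\gamma_r=\min_{|S|=r}\lambda_{\min}\Big(\sum_{i\in S}(I-P_i)\Big).$$

Thus $\gamma_r>0$ exactly when every $r$ agents are jointly observable. We call $\gamma_m$ the *observability margin*. Keeping only the first $r$ terms of (3) shows that $g\ge\gamma_r/(3(r-1)!)$.

**Theorem 1.** *Suppose that $\mathbb N(t)$ is strongly connected for all $t$. There is an absolute constant $C$ such that, in both the synchronous and the asynchronous case, the observer attains rate $\lambda$ whenever*

$$q\ge C\,\lceil\Lambda\rceil/g .$$

*In particular, $q\ge 3C\,(r-1)!\,\lceil\Lambda\rceil/\gamma_r$ suffices for any $r$ with $\gamma_r>0$.*

The proof gives $C=10^{15}$, and we have not tried to optimize this. Theorem 4 is the more useful bound for small networks.

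When the local observers are exact, the errors in (2) obey

$$u_i(k)=P_i\,\frac1{|N_i(k)|}\sum_{j\in N_i(k)}u_j(k-1),\tag{4}$$

where the $N_i(k)$ are the neighbor sets of the $k$th graph. Let $\alpha(q)$ be the supremum of $|u(q)|$ over all $|u(0)|\le1$ and all sequences of strongly connected graphs with self-arcs.

**Theorem 2.** *For every family of subspaces with zero intersection and every $q\ge1$,*

$$\frac{1-gq}{1+gq}\ \le\ \alpha(q)\ \le\ \Big(\frac{10^{14}}{gq}\Big)^{1/2}.$$

*The lower bound holds already for one constant graph.*

So the worst-case number of iterations needed to halve the error is $\Theta(1/g)$, with constants independent of $m$, $n$ and the subspaces. The next theorem gives lower bounds for the observer itself.

**Theorem 3.** *Let $A=aI$ with $a\ge0$, so that $\Lambda=(\lambda+a)T$.*

*(i) For every jointly observable choice of the $C_i$ with $g\le1/(8nm)$, there is a constant strongly connected graph on which attaining rate $\lambda$ requires $q\ge\Lambda/(3nmg)$.*

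*(ii) For every $m\ge2$ and $\gamma\in(0,1/4]$, there are nonzero $C_i$ with $n=2$ and $\gamma_m=\gamma$, and a constant strongly connected graph, for which attaining rate $\lambda$ requires*

$$q\ge\frac{(m-1)!\,\Lambda}{2\gamma}.$$

*(iii) Suppose the average in (2) is replaced by a rule in which agent $i$ gives itself weight $1-\theta_i$ and divides weight $\theta_i$ equally among its other neighbors. Here $\theta_i\in(0,1]$ may depend on $i$ and on the number of its neighbors. Then (ii) remains true with $4\gamma$ in place of $2\gamma$.*

For $\Lambda\ge1$ and $\gamma\le1/4$, Theorems 1 and 3(ii) show that the worst-case requirement on $q$ is $\Theta((m-1)!\,\Lambda/\gamma)$. By (iii), tuning the self-weights cannot improve this order.

### 2.1 An explicit bound

It is suggested in [1] that strong connectivity can be relaxed to repeated joint strong connectivity. The following bound allows this and has small constants.

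**Theorem 4.** *Suppose that, within each event interval, the union of any $L$ consecutive graphs $\mathbb N(t_{sk})$ is strongly connected. Let $2\le r\le m$ satisfy $\gamma_r>0$, and put $\ell=L(r-1)$. Then the observer attains rate $\lambda$ whenever*

$$q\ge1+\ell\left\lceil\frac{2\Lambda}{\ln\big(1+\gamma_r/(\ell\,(r!)^L)\big)}\right\rceil .$$

## 3 Analysis

Averaging and projecting do not increase $|u|$, so $|u(k)|$ is nonincreasing along (4).

**Lemma 1.** *Suppose that, for the graphs of each event interval, every solution of (4) satisfies $|u(q)|\le e^{-\Lambda}|u(0)|$. Then the observer attains rate $\lambda$.*

**Proof.** Put $e_i=x_i-x$. The vectors $z_i(k)-x((s-1)T)$ satisfy (4) with the added input $Q_i(w_i-L_ix)((s-1)T)$, which is $O(e^{-\bar\lambda sT})$. Since $\|e^{AT}\|\le e^{\|A\|T}$, there is a constant $c$ such that

$$|e(sT)|\le e^{-\lambda T}|e((s-1)T)|+c\,e^{-\bar\lambda sT}.$$

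Because $\bar\lambda>\lambda$, it follows that $|e(sT)|=O(e^{-\lambda sT})$. Between event times $\dot e_i=Ae_i$, which costs at most a factor $e^{\|A\|T}$. ∎

We study (4) through a random walk which runs backward in the iteration index. Fix an agent $i$ and set $X_0=i$. For $0\le s<q$, given $X_0,\dots,X_s$, choose $X_{s+1}$ uniformly from $N_{X_s}(q-s)$. Put $Y_s=u_{X_s}(q-s)$. Then (4) reads

$$Y_s=P_{X_s}\,\mathbb E[Y_{s+1}\mid X_s],\qquad 0\le s<q.\tag{5}$$

Hence $Y_s\in\mathcal V_{X_s}$, and $Y_s$ is orthogonal to $\mathbb E[Y_{s+1}\mid X_s]-Y_s$. Therefore

$$\mathbb E\|Y_{s+1}\|^2-\mathbb E\|Y_s\|^2=\mathbb E\|Y_{s+1}-Y_s\|^2.\tag{6}$$

If $|u(0)|\le1$, the expected squared increments of $Y$ thus sum to at most $1$. On the other hand, the walk keeps visiting agents whose subspaces are far from the current value of $Y$, and this forces $Y$ to move. The next three lemmas quantify that.

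**Lemma 2.** *Give each agent a real value, and let $d_1\le\dots\le d_m$ be the sorted values. Let $1\le j<m$ and $0\le\xi\le y/j$. Suppose that*

$$d_1\ge b,\qquad d_j\ge b+\xi,\qquad d_{j+1}\ge b+y.$$

*In a strongly connected graph with self-arcs, every set of $j$ agents has a member whose neighbors have average value at least $b+(\xi+y)/(j+1)$.*

**Proof.** We may take $b=0$. Rank the agents by value, breaking ties arbitrarily. Some member of the set has a neighbor of rank greater than $j$. Indeed, if the set contains an agent of such rank, use its self-arc. Otherwise the set consists of ranks $1,\dots,j$, and strong connectivity applies.

Suppose this member has $p\ge1$ neighbors of rank greater than $j$. If it has at most $j-1$ other neighbors, its average is at least

$$\frac{py}{p+j-1}\ge \frac yj\ge\frac{\xi+y}{j+1}.$$

Otherwise all of the ranks $1,\dots,j$ are its neighbors, and its average is at least $(\xi+py)/(j+p)\ge(\xi+y)/(j+1)$. ∎

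Put

$$\omega(\delta)=\min\{\delta,1\}^3,\qquad \chi(R)=\min\{R,1\}^5,\qquad \eta=1/500,\qquad K=1.7\times10^{10}.$$

**Lemma 3.** *For $0\le R<1$ and $\tilde R\ge0$,*

$$\chi(\tilde R)\le\chi(R)+\eta\,\chi(R)^{6/5}+K\,\omega(|\tilde R-R|).$$

**Proof.** Let $\delta=(\min\{\tilde R,1\}-R)^+$, so that $\delta^5\le\delta^3\le\omega(|\tilde R-R|)$. We have

$$\chi(\tilde R)-\chi(R)\le5\delta(R+\delta)^4\le40(\delta R^4+\delta^5).$$

For any $t>0$, the two cases $\delta\le tR^2$ and $\delta>tR^2$ show that $\delta R^4\le tR^6+\delta^3/t^2$. Take $t=\eta/40$ and note that $40(1+t^{-2})\le K$. ∎

**Lemma 4.** *Let $1\le k<m$. Let $X_0,\dots,X_{3k}$ be a walk which starts at a given agent and moves at each step to a uniformly chosen neighbor, in a given sequence of strongly connected graphs with self-arcs. Let $R_i(s)\ge0$ be given numbers such that $R_{X_0}(0)=0$ and, for each $s$, at most $k$ agents have $R_i(s)<1$. Let $\tau$ be the first $s$ with $R_{X_s}(s)\ge1$ or $s=3k$. Then*

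$$\mathbb E\sum_{s<\tau}\omega\big(|R_{X_{s+1}}(s+1)-R_{X_s}(s)|\big)\ \ge\ \frac{k}{64K\,k!}.$$

**Proof.** *Step 1: a recursion for sorted values.* Let $U_i(s)$ be the same expected sum for a walk started at agent $i$ at time $s$ and stopped by the same rule. Put

$$D_i(s)=\chi(R_i(s))+KU_i(s)\ge0 .$$

If $R_i(s)\ge1$, then $D_i(s)=1$. If $R_i(s)<1$ and $s<3k$, then conditioning on the first step and using Lemma 3 gives

$$D_i(s)+\eta D_i(s)^{6/5}\ \ge\ \text{the average of } D_l(s+1)\text{ over the neighbors } l \text{ of } i.\tag{7}$$

For $0\le\nu\le3k$, let $d_1(\nu)\le\dots\le d_m(\nu)$ be the sorted values of the $D_i(3k-\nu)$. By hypothesis, $d_{k+1}(\nu)\ge1$.

Let $j\le k$ and $\nu<3k$. Suppose that the $d_l(\nu)$ satisfy the hypotheses of Lemma 2, and that $z=b+(\xi+y)/(j+1)$ is at most $1$. Then

$$d_j(\nu+1)\ge z-\eta\,(z^+)^{6/5}.\tag{8}$$

To see this, apply Lemma 2 to the $j$ agents with the smallest values of $D_i(3k-\nu-1)$. One of them has neighbor average at least $z$. Its own value is either $1$ or satisfies (7), and in both cases it is at least the right side of (8).

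*Step 2: a comparison profile.* Define

$$c_{k+1}=1,\qquad c_j=\frac{j+2}{(j+1)^2}\,c_{j+1}\quad(1\le j\le k).$$

Each ratio $c_j/c_{j+1}$ is at most $3/4$. The product telescopes to $c_1=(k+2)/(2(k+1)!)$. Hence

$$\frac1{2\,k!}\le c_1\le\frac1{k!},\qquad \sum_{j=1}^k\frac{c_1}{c_j}\le4,\qquad \sum_{j=1}^kc_j^{1/5}\le\sum_{l\ge1}(3/4)^{l/5}<17 .$$

Put

$$\mu=c_1/32,\qquad b(\nu)=\mu(\nu-2k),\qquad \varepsilon_j=\mu+\eta\,(c_j+\mu k)^{6/5}.$$

Note that $b(\nu)\le\mu k\le1/32$ for $\nu\le3k$. We have $(c_j+\mu k)^{6/5}\le2c_j^{6/5}+2(kc_1)^{6/5}$, and $k^6/k!<3^5$ for every $k$. Therefore

$$\sum_{j=1}^k\frac{\varepsilon_j}{c_j}\le\frac18+2\eta\Big(17+4\big(k^6/k!\big)^{1/5}\Big)\le\frac18+58\eta<\frac14 .$$

Consequently the numbers

$$y_j=c_j\Big(\frac12-2\sum_{l=j}^k\frac{\varepsilon_l}{c_l}\Big),\qquad 1\le j\le k+1,$$

lie in $[0,c_j/2]$. For $j\le k$ they satisfy

$$y_j=\frac{j+2}{(j+1)^2}\,y_{j+1}-2\varepsilon_j.\tag{9}$$

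*Step 3: induction.* We claim that

$$d_j(\nu)\ge b(\nu)+y_j\qquad\text{for }1\le j\le k+1,\quad 2(k+1-j)\le\nu\le3k.\tag{10}$$

For $j=k+1$ this holds because $d_{k+1}(\nu)\ge1$. For the other cases we use induction on $\nu$.

Suppose that (10) holds at all indices below $\nu$. Then $d_1\ge b$ at all those indices. This is trivial at indices up to $2k$, where $b\le0$, and it follows from (10) with $j=1$ at later ones.

Let $j\le k$ and $\nu\ge2(k+1-j)$. The claim for $j+1$ is available at $\nu-2$ and at $\nu-1$. Apply (8) at $\nu-2$, with $\xi=0$ and $y=y_{j+1}$. Here $z\le\mu k+c_j<1$, and $b(\nu-2)=b(\nu-1)-\mu$. We obtain

$$d_j(\nu-1)\ge b(\nu-1)+\frac{y_{j+1}}{j+1}-\varepsilon_j .$$

Now apply (8) at $\nu-1$, with $y=y_{j+1}$ and $\xi=(y_{j+1}/(j+1)-\varepsilon_j)^+\le y/j$. Again $z\le\mu k+c_j$. Using (9),

$$d_j(\nu)\ge b(\nu)+\frac{\xi+y_{j+1}}{j+1}-\varepsilon_j\ge b(\nu)+y_j .$$

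This proves (10).

Finally, $R_{X_0}(0)=0$, so

$$KU_{X_0}(0)=D_{X_0}(0)\ge d_1(3k)\ge\mu k\ge \frac{k}{64\,k!}.\qquad∎$$

For a vector $v$, let $\psi_1(v)\le\dots\le\psi_m(v)$ be its sorted distances to the subspaces $\mathcal V_i$. For $h>0$, let $\kappa_h(v)$ be the number of these distances which are less than $h$. Put $p_h(v)=1/\kappa_h(v)!$ if $\kappa_h(v)<m$, and $p_h(v)=0$ otherwise.

**Lemma 5.** *If all graphs in (4) are strongly connected, then for every $h>0$,*

$$\sum_{s=0}^{q-1}\mathbb E\,p_{2h}(Y_s)\le192K\Big(1+\sum_{s=0}^{q-2}\mathbb E\,\omega\big(\|Y_{s+1}-Y_s\|/h\big)\Big).$$

**Proof.** Continue the walk beyond time $q$ on complete graphs. We divide $\{0,\dots,q-1\}$ into consecutive windows by stopping times. Suppose that a window starts at time $t$, and put $v=Y_t$ and $k=\kappa_h(v)$. Since $v\in\mathcal V_{X_t}$, we have $k\ge1$.

If $k=m$, the window is the single time $t$. In this case $p_{2h}(Y_t)=0$.

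If $k<m$, define

$$R_i(s)=\|u_i(q-s)-v\|/h\quad(t\le s<q),\qquad R_i(s)=1\quad(s\ge q).$$

For $s<q$ we have $u_i(q-s)\in\mathcal V_i$. Hence at most $k$ agents have $R_i(s)<1$ at any time. Conditionally on the walk up to time $t$, Lemma 4 therefore applies with time shifted by $t$. Let the window be $\{t,\dots,t+\tau-1\}$. Note that $1\le\tau\le3k$ and $t+\tau\le q$.

At each time $s$ in this window, $\|Y_s-v\|<h$. Thus $\kappa_{2h}(Y_s)\ge k$ and $p_{2h}(Y_s)\le1/k!$. The sum of $p_{2h}(Y_s)$ over the window is therefore at most $3k/k!$. By Lemma 4, this is at most $192K$ times the conditional expectation of

$$\sum_{s=t}^{t+\tau-1}\omega\big(|R_{X_{s+1}}(s+1)-R_{X_s}(s)|\big).$$

By the triangle inequality, a term with $s\le q-2$ is at most $\omega(\|Y_{s+1}-Y_s\|/h)$. The term with $s=q-1$ is at most $1$ and occurs in at most one window. There are at most $q$ windows. Summing over them and taking expectations proves the lemma. ∎

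**Proof of the upper bound in Theorem 2.** Let $|u(0)|\le1$, so that $\|Y_s\|\le1$ for all $s$. For any $v$, order the agents by their distance from $v$ and use (3). Since $\sum_{k>\kappa}\pi_k\le2/\kappa!$,

$$g\|v\|^2\le\sum_{k=1}^m\pi_k\psi_k(v)^2=\int_0^\infty2h\sum_{k>\kappa_h(v)}\pi_k\,dh\le16\int_0^\infty h\,p_{2h}(v)\,dh.\tag{11}$$

If $\|v\|\le1$, the last integrand vanishes for $h>1/2$. Also, for $\delta\ge0$,

$$\int_0^\infty h\,\omega(\delta/h)\,dh=\tfrac32\,\delta^2 .$$

Apply (11) with $v=Y_s$, take expectations, and sum over $s<q$. Lemma 5 then gives

$$g\sum_{s=0}^{q-1}\mathbb E\|Y_s\|^2\le16\cdot192K\Big(\frac18+\frac32\sum_{s=0}^{q-2}\mathbb E\|Y_{s+1}-Y_s\|^2\Big).$$

By (6), the sum on the right is at most $1$, and each $\mathbb E\|Y_s\|^2$ is at least $\|Y_0\|^2=\|u_i(q)\|^2$. Hence $gq\,\|u_i(q)\|^2\le4992K<10^{14}$. The agent $i$ was arbitrary. ∎

**Proof of Theorem 1.** Let $q_0=\lceil9\cdot10^{14}/g\rceil\le10^{15}/g$. By the bound just proved, any $q_0$ consecutive iterations multiply $|u|$ by at most $1/3$. If $q\ge10^{15}\lceil\Lambda\rceil/g$, each event interval contains $\lceil\Lambda\rceil$ disjoint blocks of this length. Thus $|u(q)|\le e^{-\Lambda}|u(0)|$, and Lemma 1 applies. The last assertion follows from $g\ge\gamma_r/(3(r-1)!)$. ∎

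### 3.1 The explicit bound

**Proof of Theorem 4.** Put $\beta_k=((k+1)!)^{-L}$. We first show that after $Lk$ steps, from any starting agent, the walk lies outside any given set $S$ of at most $k<m$ agents with probability at least $\beta_k$.

Start with the indicator function of the complement of $S$, and average it over neighbors, one graph at a time, beginning with the walk's last step. Suppose that the current function is at least $c$ outside a set $B$ of at most $k$ agents. After one more averaging, it is at least $c/(k+1)$ at every agent having a neighbor outside $B$. This includes every agent outside $B$.

By joint strong connectivity, a nonempty $B$ therefore loses a member within $L$ steps, while the bound falls by at most the factor $(k+1)^L$. Repeating this with $k-1,\dots,1$ in place of $k$ proves the assertion.

Now fix $t\ge1$ with $t+\ell\le q$, and run the walk backward from iteration $t+\ell$, so that $Y_\ell=u_{X_\ell}(t)\in\mathcal V_{X_\ell}$. Write $\psi_k=\psi_k(Y_0)$ and $\psi_0=0$. Applying the assertion to the last $L(k-1)$ steps, for each $k\le r$, gives

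$$\mathbb E\|Y_\ell-Y_0\|^2\ge\sum_{k=1}^r(\psi_k^2-\psi_{k-1}^2)\beta_{k-1}\ge\beta_{r-1}\sum_{k=1}^r\psi_k^2\ge\frac{\gamma_r}{(r!)^L}\|Y_0\|^2 .$$

The middle inequality uses summation by parts and $\beta_{k-1}-\beta_k\ge\beta_k$.

By the Cauchy–Schwarz inequality and (6), the left side is at most $\ell\,(|u(t)|^2-\|Y_0\|^2)$. Hence

$$|u(t+\ell)|^2\le\Big(1+\frac{\gamma_r}{\ell\,(r!)^L}\Big)^{-1}|u(t)|^2 .$$

Iterate this from $t=1$ and apply Lemma 1. ∎

## 4 Factorial Growth: A Limitation of Averaging

Let $\mathbb H$ be the graph in which agent $k<m$ has neighbors $\{1,\dots,k+1\}$ and agent $m$ hears everyone. It is strongly connected. Let $H$ be its averaging matrix. Since $j/(j+1)!=1/j!-1/(j+1)!$, for each $k$ we have

$$Z\,(\pi'H)_k=\sum_{j=\max\{1,k-1\}}^{m-1}\frac{j}{(j+1)!}+\frac1{m!}=\frac1{(k-1)!}.$$

So $\pi$ is stationary for $H$.

Label the agents so that the identity permutation attains the minimum in (3). Choose a unit vector $v$ with $\sum_k\pi_k\|(I-P_k)v\|^2=g$. For lists of vectors define

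$$\langle u,\tilde u\rangle=\sum_k\pi_ku_k'\tilde u_k,\qquad \|u\|_\pi=\langle u,u\rangle^{1/2},\qquad \bar u_k=\sum_jH_{kj}u_j .$$

Stationarity and convexity give $\sum_k\pi_k\bar u_k=\sum_k\pi_ku_k$ and $\|\bar u\|_\pi\le\|u\|_\pi$. On $\mathbb H$, iteration (4) is the linear map $M$ given by $(Mu)_k=P_k\bar u_k$.

**Proof of the lower bound in Theorem 2.** Take $u_k(0)=v$ for all $k$, and put $f(t)=\sum_k\pi_kv'u_k(t)$. By the Cauchy–Schwarz inequality and the Pythagorean identity,

$$f(t)-f(t+1)=\sum_k\pi_k\big((I-P_k)v\big)'(I-P_k)\bar u_k(t)\le\sqrt g\,\big(\|u(t)\|_\pi^2-\|u(t+1)\|_\pi^2\big)^{1/2}.$$

Let $c=\|u(q)\|_\pi$, so that $f(q)\le c\le1$. Summing over $t<q$ and using Cauchy–Schwarz again gives $1-c\le\sqrt{gq(1-c^2)}$. Hence $c\ge(1-gq)/(1+gq)$. Since $|u(q)|\ge c$, the bound follows. ∎

**Proof of Theorem 3.** Use the graph $\mathbb H$, and initialize the local observers exactly. The estimation errors then satisfy

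$$e(sT)=e^{asT}M^{qs}e(0).\tag{12}$$

*(i)* Let $\varrho$ be the spectral radius of $M$. By (12), attaining rate $\lambda$ requires $q\ln(1/\varrho)\ge\Lambda$. The upper bound in Theorem 2 shows that $\varrho<1$, so $W=(I-M)^{-1}$ exists. Since $M$ does not increase $\|\cdot\|_\pi$, we have $\langle u,Wu\rangle\ge0$ for all $u$.

Take $u_k=P_kv$, so that $\|u\|_\pi^2=1-g$, and put $y=Wu$. From $y=u+My$ we see that $y_k\in\mathcal V_k$. Using $\sum_k\pi_k(y_k-\bar y_k)=0$,

$$1-g=\langle u,(I-M)y\rangle=-\sum_k\pi_k\big((I-P_k)v\big)'(y_k-\bar y_k)\le\sqrt g\,\|y-\bar y\|_\pi .$$

Moreover,

$$\|y-\bar y\|_\pi^2\le2\langle y,y-\bar y\rangle=2\langle y,(I-M)y\rangle=2\langle u,Wu\rangle .$$

Thus $\langle u,Wu\rangle/\|u\|_\pi^2\ge(1-g)/(2g)$. Compute the trace of $W$ in an orthonormal basis which contains $u/\|u\|_\pi$. All diagonal terms are nonnegative, so

$$\frac{1-g}{2g}\le\operatorname{tr}W\le\frac{nm}{1-\varrho}.$$

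Since $g\le1/(8nm)\le1/16$, this gives $1-\varrho\le\frac{32}{15}nmg\le\frac4{15}$. Therefore $\ln(1/\varrho)\le(1-\varrho)/\varrho\le3nmg$, which proves (i).

*(ii)* Choose unit vectors $v_1,v_2\in\mathbb R^2$ whose inner product $c>0$ satisfies

$$1-c^2=\frac{\gamma(m-\gamma)}{m-1}\le2\gamma\le\frac12 .$$

Let $\mathcal V_1=\dots=\mathcal V_{m-1}$ be the span of $v_1$, let $\mathcal V_m$ be the span of $v_2$, and take $C_i=I-P_i$. The matrix $\sum_i(I-P_i)$ has trace $m$ and determinant $(m-1)(1-c^2)=\gamma(m-\gamma)$. Hence $\gamma_m=\gamma$.

Start (4) from $u_k=v_1$ for $k<m$ and $u_m=v_2/c$. The scalars $\xi_k=v_1'u_k$ start at $1$. They evolve by the matrix obtained from $H$ by multiplying the off-diagonal entries of row $m$ by $c^2$.

Consider the stationary Markov chain with transition matrix $H$, and let $J_t$ count its departures from $m$ during $t$ steps. Then $\mathbb EJ_t\le t\pi_m\le t/(2(m-1)!)$. Also $\ln(1/c^2)\le2(1-c^2)\le4\gamma$. Jensen's inequality gives

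$$|u(t)|\ge\sum_k\pi_k\xi_k(t)=\mathbb E\,c^{2J_t}\ge c^{2\,\mathbb EJ_t}\ge\exp\Big(-\frac{2\gamma t}{(m-1)!}\Big).$$

By (12), attaining rate $\lambda$ requires $2\gamma q/(m-1)!\ge\Lambda$.

*(iii)* Equal averaging corresponds to $\theta_k^0=1-H_{kk}\ge1/2$. Under the modified rule, the stationary distribution on $\mathbb H$ is proportional to $\pi_k\theta_k^0/\theta_k$. The normalizing sum is at least $1/2$. The stationary probability of a departure from $m$ in one step is therefore at most $2\pi_m\theta_m^0\le2\pi_m$. The argument for (ii) applies with this extra factor of two. ∎

## 5 Resilience

In [1], tolerance to the loss of agents is obtained by computing a value of $q$ for every possible set of survivors and taking the largest. Theorem 1 gives a single formula.

Suppose that $\gamma_r\ge\gamma>0$, and choose $q\ge3C(r-1)!\lceil\Lambda\rceil/\gamma$. Removing agents cannot decrease $\gamma_r$ as long as at least $r$ remain. So if agents leave at finitely many event times, the survivors still attain rate $\lambda$, provided at least $r$ of them remain and their graph stays strongly connected. The same $q$ also serves after finitely many additions which preserve strong connectivity and the inequality $\gamma_r\ge\gamma$. Neither the number of agents nor an upper bound on it is needed.

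## 6 Example

Consider the four-agent example of [1], for which $T=1$, $\lambda=2$ and $\|A\|\approx2.01$. Agents 1 and 2 observe the first two coordinates of $x\in\mathbb R^4$, and agents 3 and 4 observe the last two. Here $\rho=0$ and $\alpha_0=1-3/4^9$, so (1) asks for more than $3.5\times10^6$ iterations per event interval.

Any three agents are jointly observable, and $\gamma_3=1$. Theorem 4 with $L=1$ and $r=3$ shows that

$$q=1+2\left\lceil\frac{2\Lambda}{\ln(13/12)}\right\rceil=203$$

iterations suffice for every sequence of strongly connected graphs.

## 7 Concluding Remarks

On strongly connected time-varying graphs, the attenuation time of the observer's iteration is governed, up to an absolute constant, by the single number $g$. The factorial weights in (3) are the stationary distribution of one fixed graph. Arbitrary switching can therefore lengthen the worst-case halving time by at most a constant factor.

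Three questions remain. The constant in Theorem 1 is presumably far from its best value. For an individual family of subspaces, the necessary condition of Theorem 3(i) differs from the sufficient one by a factor of order $nm$, although the halving time itself is determined up to a constant. Finally, we have not proved a matching lower bound for Theorem 4 when $L>1$.
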